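# The Optimal Complexity of Independent Subnetwork Training on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent Subnetwork Training (IST) fits a model with $d$ parameters using workers that each evaluate only $q$ of them. Shulgin and Richtárik showed that it has an irreducible bias even on quadratics. We determine what an accurate solution costs when any algorithm built from subnetwork gradients is allowed. For condition number $\kappa$ and polynomially large dimension, accuracy $\varepsilon$ takes $\Theta\big((d/q)^2\sqrt\kappa\log(1/\varepsilon)\big)$ subnetwork assignments. The lower bound allows randomization, adaptive subnetworks, local training and arbitrary aggregation, and it holds for a typical Gaussian least-squares Hessian. With $n$ workers and $q=d/n$, the optimal number of rounds is $\sqrt\kappa\log(1/\varepsilon)$ times $n$, $n^{3/2}$ or $n^2$, depending on the heterogeneity of the data.

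## 1 Introduction

When a model is too large for one device, a natural remedy is to give each device a small subnetwork and let a server merge the results. Every round then becomes cheaper in memory, arithmetic and communication. Whether training as a whole becomes cheaper depends on how many rounds are needed.

### 1.1 The need for a complexity theory

**IST.** The method of Yuan et al. (2022) repeatedly partitions a network and trains the pieces separately for several local steps. Shulgin and Richtárik (2023) modeled its update by the estimator $\mathbf C\nabla f_i(\mathbf Cx)$, in which one sparse diagonal sketch $\mathbf C$ acts on both the model and the gradient. On quadratics, they found that the iterates approach the wrong point for every step size. They proposed removing this bias and accelerating the method as directions for future work.

**Federated learning.** Similar schemes serve clients with little memory (Diao et al., 2021; Alam et al., 2022). Their general guarantees contain a residual error or concern a modified objective (Demidovich et al., 2023; Deng et al., 2025).

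These results analyze particular update rules. They leave open whether better subnetworks, better aggregation or longer local training could give an accurate solution while keeping the savings. For quadratics we show that, in the worst case, they cannot.

### 1.2 Summary of contributions

Write $s=d/q$, and call the assignment of one subnetwork to one worker a *job*.

- We prove that every algorithm needs $\Omega(s^2\sqrt\kappa\log(1/\varepsilon))$ jobs, even with polynomially many local steps per job.
- We derive this from a statement about linear systems (Theorem 1). A long sequence of submatrix–vector products that misses a constant fraction of the Hessian can guarantee only an $O(1/\sqrt\kappa)$ relative decrease of the error.
- We match the bound by bias-free methods without local training, and obtain the optimal round complexities in the table below.
- We separate IST from compression. Sparsifying only the gradient, or only the model, costs a factor $O(s)$. Sparsifying both costs $\Theta(s^2)$.

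| Data | Rounds, divided by $\sqrt\kappa\log(1/\varepsilon)$ | Case $q=d/n$ |
|---|---|---|
| Homogeneous | $\Theta(s^2/n)$ | $\Theta(n)$ |
| Heterogeneous, every Hessian has spectrum in $[1,\kappa]$ | $\Theta(s^2/\sqrt n)$ | $\Theta(n^{3/2})$ |
| Heterogeneous, the average Hessian has spectrum in $[1,\kappa]$ | $\Theta(s^2)$ | $\Theta(n^2)$ |

## 2 Formalism and setup

We study the problem of Shulgin and Richtárik (2023),
$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac12x^\top\mathbf L_ix-x^\top b_i ,
$$
where $\mathbf L_i\succeq0$ and $\overline{\mathbf L}=\frac1n\sum_i\mathbf L_i\succ0$. Let $x^\star$ be the minimizer and $f^\star=f(x^\star)$. A point $\hat x$ is an *$\varepsilon$-solution* if
$$
f(\hat x)-f^\star\le\varepsilon\,(f(0)-f^\star).
$$
Since $2(f(x)-f^\star)=\|\nabla f(x)\|^2_{\overline{\mathbf L}^{-1}}$, this is a relative version of their error measure. We write $\mathbf P_S$ for the projection onto the coordinates in $S\subseteq[d]$.

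> **Algorithm 1: General subnetwork training**
>
> 1. **For** rounds $1,\dots,T$:
>    - The server selects sets $S_1,\dots,S_n$ of size at most $q$ and sends arbitrary messages to the workers.
>    - Worker $i$ makes up to $H$ adaptive calls $w\mapsto\mathbf P_{S_i}\nabla f_i(\mathbf P_{S_i}w)$.
>    - The workers report all answers to the server.
> 2. The server outputs any $\hat x\in\mathbb R^d$.

Every choice may be a randomized measurable function of the information available when it is made. The template includes permutation sketches, rescaled or greedily chosen masks, local gradient steps, momentum and control variates. We make no linear-span assumption.

**Definition 1 (Round complexity).** The round complexity of a class of problems is the least $T$ for which some instance of Algorithm 1 returns an $\varepsilon$-solution with probability at least $2/3$ on every problem in the class. We consider three classes:

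- $T_{\rm hom}$ refers to $f_1=\dots=f_n$ with $\mathbf I\preceq\overline{\mathbf L}\preceq\kappa\mathbf I$.
- $T_{\rm loc}$ refers to $\mathbf I\preceq\mathbf L_i\preceq\kappa\mathbf I$ for all $i$.
- $T_{\rm avg}$ refers to $\mathbf I\preceq\overline{\mathbf L}\preceq\kappa\mathbf I$.

Our lower bound holds for a more permissive kind of access to a Hessian $\mathbf L$.

**Definition 2 (Queries and stages).** A *query* is a pair $(I,x)$ with $I\subseteq[d]$ and $x\in\mathbb R^d$. It returns $\mathbf P_I\mathbf Lx$ and *touches* the entries $I\times\operatorname{supp}(x)$. A *$(\theta,M)$-stage* is a run of at most $M$ consecutive queries that together touch at most $\theta^2d^2$ distinct entries. An algorithm may decide adaptively when each stage ends.

A job on $S$ touches only $S\times S$, however many local steps it contains.

### 2.1 Issues with existing approaches

Two obstacles are visible at once. About $s^2$ jobs are needed to cover the Hessian, and $\Omega(\sqrt\kappa\log(1/\varepsilon))$ oracle calls are needed even with full gradients (Dereziński et al., 2026). These facts suggest a lower bound equal to the sum of the two terms, with the second divided by $H$. We prove a bound equal to their product, with no division by $H$.

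Counting transmitted numbers does not explain the product, because $s^2$ jobs return as many numbers as $sH$ full gradients. Counting adaptive steps does not explain it either, because those jobs can contain $s^2H$ sequential queries. The proof has to track which entries each query touches.

### 2.2 Simplifications taken

**(a)** The losses are quadratic. The lower bounds pass to every larger class, but the upper bounds use the quadratic structure.

**(b)** Workers access their losses through exact subnetwork gradients. They do not receive individual data points or free side information, such as the exact diagonal of the Hessian.

**(c)** The dimension is polynomially large in the other parameters, and $\kappa$ exceeds a constant. Our constants are large and not optimized.

Some condition on the dimension is necessary. A worker can read its entire submatrix in $\lceil(q+1)/H\rceil$ jobs, so $O(s^2\lceil q/H\rceil)$ jobs solve a homogeneous problem exactly.

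## 3 Results in the homogeneous case

The hard instance is
$$
f(x)=\frac12x^\top\mathbf Lx-x^\top b,\qquad \mathbf L=\frac{\kappa}{9d}\,\mathbf B^\top\mathbf B,\qquad m=\Big\lceil\big(1+4/\sqrt\kappa\big)^2d\Big\rceil, \tag{1}
$$
where $\mathbf B\in\mathbb R^{m\times d}$ has independent $\mathcal N(0,1)$ entries and $b\ne0$ is any fixed vector. This is a rectangular version of the ensemble in the experiments of Shulgin and Richtárik (2023).

**Theorem 1.** *For every $\theta\in(0,1)$ there are constants $C,D\ge10$ with the following property. Let $K,M\ge1$ be integers, $\kappa\ge C^2$ and $d\ge D(\kappa+KM^2)$. Consider any randomized algorithm that knows $b$, performs $K$ $(\theta,M)$-stages on problem (1), and outputs $\hat x$. With probability at least $0.99$, we have $\mathbf I\preceq\mathbf L\preceq\kappa\mathbf I$ and*
$$
f(\hat x)-f^\star\ \ge\ \exp\Big(-\frac{CK}{\sqrt\kappa}\Big)\,(f(0)-f^\star).
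$$

The number $M$ of queries per stage does not appear in the rate. An entire stage is worth only a constant number of accelerated gradient steps, even if it touches 99% of the Hessian.

The proof follows the best point in the span of all query vectors. For a Wishart Hessian, the squared gradient norm at this point is essentially proportional to its error, so it cannot grow by much. Suppose that the point made a large move during one stage. A constant fraction of the rows were multiplied only by vectors that miss a constant fraction of the coordinates, and such vectors can account for little of the move. In these rows the effect of the move is still random. The new gradient would therefore be large, which is a contradiction.

### 3.1 Removing the bias

Let $q\ge2$. Split $[d]$ into $p=\lceil d/\lfloor q/2\rfloor\rceil\le4s$ blocks of size at most $q/2$, with projections $\mathbf P_1,\dots,\mathbf P_p$. Since $\nabla f_i$ is affine,
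$$
\mathbf P_a\nabla f_i(x)=\sum_{c\ne a}\mathbf P_a\nabla f_i\big((\mathbf P_a+\mathbf P_c)x\big)-(p-2)\,\mathbf P_a\nabla f_i(\mathbf P_ax). \tag{2}
$$
Thus one block of the true gradient costs $p$ jobs, and the whole gradient costs $p(p+1)/2$ jobs.

These jobs can be scheduled as disjoint subnetworks. If $d=qn$ and $q$ is even, then $p=2n$, and the pairs of blocks split into $2n-1$ perfect matchings. Each matching partitions the model among the $n$ workers. Two further rounds handle the single blocks. With homogeneous data, $2n+1$ rounds of IST therefore yield an exact gradient.

### 3.2 Optimal round complexity

Fix $\theta\in(0,1)$, take $C,D$ from Theorem 1, and put $\kappa_0=9C^2$. All implied constants depend only on $\theta$.

**Assumption 1 (Large model).** We have $2\le q\le\theta d$, $n\le s^2$, $\varepsilon\le1/2$, and
$$
d\ge D\big(\kappa+s^4H^2\sqrt\kappa\log(1/\varepsilon)\big).
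$$

**Theorem 2.** *Under Assumption 1, if $\kappa\ge\kappa_0$, then*
$$
T_{\rm hom}=\Theta\Big(\frac{s^2}{n}\sqrt\kappa\log\frac1\varepsilon\Big).
$$
*The upper bound uses one oracle call per job and sends at most $q$ real numbers in each direction.*

We record four consequences of Theorems 1 and 2.

**1. Communication.** For $q=d/n$, a message is $n$ times shorter than a full model, but $n$ times as many rounds are needed as for accelerated gradient descent. The two factors cancel, although the memory saving remains.

**2. Compression.** Any of the following oracles yields a full gradient in $O(s)$ calls:

- the sparsified gradient $\mathbf P_S\nabla f(x)$;
- the full gradient $\nabla f(\mathbf P_Sx)$ at a sparsified model;
- $\mathbf C\nabla f(\mathbf Cx)$, where $\mathbf C$ is the orthogonal projection onto the span of $x$ and $q-1$ coordinate vectors.

Each is therefore cheaper than the subnetwork oracle by a factor $\Omega(s)$.

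**3. Unequal capacities.** If subnetworks have different sizes, all at most $\theta d$, the necessary budget in large dimension is $\sum_{\rm jobs}|S|^2=\Omega(d^2\sqrt\kappa\log(1/\varepsilon))$.

**4. No strong convexity.** In large dimension, the optimal worst-case error after $N\ge s^2$ jobs is $\Theta\big(\lambda_{\max}(\mathbf L)\|x^\star\|^2s^4/N^2\big)$.

**Remark 1.** The lower bound is not caused by unfinished local training. For $s\ge100$, with high probability every subproblem of (1) has condition number at most $36$. Hence $H$ local steps can solve it to accuracy $e^{-\Omega(H)}$.

## 4 The price of heterogeneity in the general case

When the losses differ, workers can no longer divide one common Hessian among themselves.

**Theorem 3.** *Under Assumption 1,*
$$
T_{\rm loc}=\Theta\Big(\frac{s^2}{\sqrt n}\sqrt\kappa\log\frac1\varepsilon\Big)\quad\text{if }\kappa\ge\kappa_0n,
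\qquad
T_{\rm avg}=\Theta\Big(s^2\sqrt\kappa\log\frac1\varepsilon\Big)\quad\text{if }\kappa\ge\kappa_0 .
$$
*Both upper bounds use one oracle call per job and send at most $q$ real numbers in each direction.*

The speedup from $n$ workers is thus $n$, $\sqrt n$ or $1$ in the three classes.

### 4.1 An optimal method

The bound on $T_{\rm avg}$ is attained by reconstructing every local gradient with (2). For $T_{\rm loc}$, each worker reconstructs only one random block, and the server applies accelerated variance reduction.

> **Algorithm 2: Accelerated subnetwork training**
>
> **Parameters:** $\pi=1/p$ and $\gamma=\pi\sqrt{n/(2\kappa)}$.
>
> Set $y^0=z^0=w^0=0$ and obtain all $\nabla f_i(w^0)$ by (2). **For** $k=0,1,\dots$:
>
> 1. Set $x^k=\gamma z^k+\pi w^k+(1-\gamma-\pi)y^k$.
> 2. Draw independent uniform $a_1,\dots,a_n\in[p]$. Obtain all $\mathbf P_{a_i}\nabla f_i(x^k)$ by (2), in $p$ rounds.
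> 3. Set $g^k=\nabla f(w^k)+\frac pn\sum_i\mathbf P_{a_i}\big(\nabla f_i(x^k)-\nabla f_i(w^k)\big)$.
> 4. Set $z^{k+1}=(z^k+\gamma x^k-\gamma g^k)/(1+\gamma)$ and $y^{k+1}=x^k+\gamma(z^{k+1}-z^k)$.
> 5. With probability $\pi$, set $w^{k+1}=y^k$ and obtain all $\nabla f_i(w^{k+1})$. Otherwise set $w^{k+1}=w^k$.

### 4.2 Comparison to previous works

**Subnetwork training.** The bias found by Shulgin and Richtárik (2023) is a property of a specified estimator. The same is true of the residual errors in the works cited in Section 1.1. Our bounds concern the information that subnetwork gradients carry, so they also constrain estimators that have not yet been proposed.

**Lower bounds for quadratics.** For full gradients, the deterministic bound is due to Nemirovski and Yudin (1983). Simchowitz (2018) and Braverman et al. (2020) treated randomized algorithms. Dereziński et al. (2026) obtained the sharp order $\sqrt\kappa\log(1/\varepsilon)$, and Shamir (2026) gave a shorter proof. Theorem 1 recovers this order, since a full product splits into a constant number of stages. It also shows that the order survives when each product is replaced by a whole stage.

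Lemma 3 below is a form of the conditional Wishart argument of Braverman et al., built on the classical Bartlett decomposition. Deift and Trogdon (2021) analyzed conjugate gradients on the same ensemble. The new ingredient here is the row-by-row estimate in Appendix B.2.

**Communication lower bounds.** Arjevani and Shamir (2015) and Chen et al. (2017) bound rounds for partitioned samples and partitioned features, respectively, under structural restrictions on the updates. Cutting a computation into stages is an idea of Hong and Kung (1981); see also Ballard et al. (2009). Their bounds concern schedules of prescribed arithmetic operations.

**Upper bounds.** Our algorithms combine known ideas. The fact that pairs of coordinates determine a quadratic loss underlies regression with few observed attributes (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012). Algorithm 2 and its analysis follow loopless Katyusha (Allen-Zhu, 2017; Kovalev et al., 2020) and its compressed relatives (Li et al., 2020; He et al., 2023). Our contribution is to show that these combinations are optimal.

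## 5 Conclusions and Future Work

On quadratics, the bias of IST can be removed, and the optimal cost is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ passes over all pairs of parameters. In large dimension, local training and adaptive subnetworks improve this cost by at most a constant factor. A guarantee of overall savings for IST must therefore use more than a condition number, for example sparse interactions or a decaying spectrum.

Our dimension requirement is probably not optimal. It also remains open to treat workers that inspect their entire submatrix and return an arbitrary short message.

## Appendix A. Basic and auxiliary facts

**Singular values** (Davidson and Szarek, 2001). Let $\mathbf X$ be an $m\times k$ standard Gaussian matrix with $m\ge k$. Each of the events $\sigma_{\min}(\mathbf X)<\sqrt m-\sqrt k-u$ and $\sigma_{\max}(\mathbf X)>\sqrt m+\sqrt k+u$ has probability at most $e^{-u^2/2}$.

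**Chi-square tails.** The Chernoff bounds give
$$
\Pr(\chi^2_k>2k)\le e^{-k/8},\qquad \Pr(\chi_k^2<y)\le(ey/k)^{k/2}\quad\text{for }0<y<k. \tag{3}
$$

**Gaussian norms.** If $\xi$ is Gaussian with arbitrary mean and covariance $\mathbf\Sigma\preceq\sigma^2\mathbf I$, then
$$
\Pr\big(\|\xi\|<\sqrt{\operatorname{tr}\mathbf\Sigma}-(1+u)\sigma\big)\le e^{-u^2/2}. \tag{4}
$$
Indeed, $\|\xi\|$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. Its variance is at most $\sigma^2$ by the Poincaré inequality, so $\mathbb E\|\xi\|\ge\sqrt{\operatorname{tr}\mathbf\Sigma}-\sigma$. Gaussian concentration gives (4).

**Lemma 1 (Adaptive measurements).** *Let $g$ be a standard Gaussian vector in a Euclidean space. Observe $\langle a_1,g\rangle,\dots,\langle a_N,g\rangle$, where each $a_t$ is a measurable function of the earlier observations. Given all observations, $g$ is Gaussian, and its covariance is the orthogonal projection onto $\operatorname{span}(a_1,\dots,a_N)^\perp$.*

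*Proof.* Use induction. Given the first $t-1$ observations, $a_t$ is fixed. The next observation reveals only the component of $g$ along the part of $a_t$ orthogonal to $a_1,\dots,a_{t-1}$. The remaining orthogonal components are independent of it. ∎

For a subspace $E\subseteq\mathbb R^d$, let $\mathcal W(E,k)$ be the law of $\mathbf X^\top\mathbf X$, where the $k$ rows of $\mathbf X$ are independent standard Gaussian vectors in $E$. We write $\Pi_E$ for the orthogonal projection onto $E$.

**Lemma 2 (Inverse Wishart form).** *Let $\mathbf A\sim\mathcal W(E,k)$. Fix a vector $r$ and a subspace $E'\subseteq E$ of dimension $\ell$, where $1\le\ell\le k$. Then*
$$
\sup_{0\ne w\in E'}\frac{\langle r,w\rangle^2}{w^\top\mathbf Aw}\quad\text{has the law of}\quad\frac{\|\Pi_{E'}r\|^2}{\chi^2_{k-\ell+1}}.
$$

*Proof.* Assume $\Pi_{E'}r\ne0$, since otherwise both sides vanish. Take an orthonormal basis $u_1,\dots,u_\ell$ of $E'$ with $u_1$ parallel to $\Pi_{E'}r$. The supremum equals $\|\Pi_{E'}r\|^2$ divided by the squared distance from $\mathbf Xu_1$ to the span of $\mathbf Xu_2,\dots,\mathbf Xu_\ell$. These are independent standard Gaussian vectors in $\mathbb R^k$. ∎

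## Appendix B. Proofs

### B.1 Wishart computations

We work in the setting of Theorem 1. Put
$$
\eta=1-\theta,\qquad \rho=\frac\eta4e^{-3/\eta},\qquad C=\frac{80}\rho,\qquad \nu=m-d+1.
$$
Since $d\ge\kappa\ge100$, we have $8d/\sqrt\kappa\le\nu\le10d/\sqrt\kappa$.

Apply the singular value bounds with $u=\sqrt{d/\kappa}$. Except with probability $2e^{-d/(2\kappa)}$, all singular values of $\mathbf B$ lie in $[3\sqrt{d/\kappa},\,3\sqrt d]$. This gives $\mathbf I\preceq\mathbf L\preceq\kappa\mathbf I$. We do not condition on this event.

We make three reductions.

- Multiply $f$ by $9d/\kappa$ and rename $b$, so that $\mathbf L=\mathbf B^\top\mathbf B$. Relative errors are unchanged.
- Fix the random seed of the algorithm, which makes it deterministic.
- Append the query $(\emptyset,\hat x)$ to the last stage, and pad all stages with queries $(\emptyset,0)$. These queries touch no entries.

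After replacing $M$ by $M+1$, every stage has exactly $M$ queries. For $D$ large enough,
$$
KM^2\le\eta d/8\qquad\text{and}\qquad\eta d\ge64. \tag{5}
$$

**Cholesky factorization along the queries.** Denote the queries by $(I_t,x_t)$ for $t\le KM$. Start with $U_0=\{0\}$ and $\mathbf A_0=\mathbf L$. Let $z_t$ be the normalized component of $x_t$ orthogonal to $U_{t-1}$. If this component vanishes, choose a unit vector $z_t\perp U_{t-1}$ by a fixed measurable rule. Set $U_t=U_{t-1}+\operatorname{span}(z_t)$ and $\mathbf Q_t=\Pi_{U_t}$. Define
$$
c_t=\sqrt{z_t^\top\mathbf A_{t-1}z_t},\qquad h_t=\frac{\mathbf A_{t-1}z_t}{c_t},\qquad \mathbf A_t=\mathbf A_{t-1}-h_th_t^\top,\qquad g_t=(\mathbf I-\mathbf Q_t)h_t+\mathbf Q_t\xi_t .
$$
Here the $\xi_t$ are auxiliary independent $\mathcal N(0,\mathbf I_d)$ vectors. By induction, $\mathbf A_t\succeq0$, $\mathbf A_t$ vanishes on $U_t$, and $h_t\perp U_{t-1}$. Consequently,
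$$
h_t=c_tz_t+(\mathbf I-\mathbf Q_t)g_t,\qquad \mathbf Lx_t=\sum_{u\le t}\langle h_u,x_t\rangle h_u. \tag{6}
$$
Let $\mathcal F_t$ be generated by $(c_u,g_u)_{u\le t}$. By (6) and induction, it determines the first $t$ answers, and therefore also $I_{t+1}$, $x_{t+1}$ and $z_{t+1}$.

**Lemma 3.** *The variables $c_1,g_1,c_2,g_2,\dots$ are independent, with $c_t^2\sim\chi^2_{m-t+1}$ and $g_t\sim\mathcal N(0,\mathbf I_d)$. Given $\mathcal F_t$, the matrix $\mathbf A_t$ has law $\mathcal W(U_t^\perp,m-t)$.*

*Proof.* Condition on $\mathcal F_{t-1}$, which fixes $z_t$. By induction, we may write $\mathbf A_{t-1}=\mathbf X^\top\mathbf X$, where $\mathbf X$ has $m-t+1$ independent standard Gaussian rows in $U_{t-1}^\perp$.

The vector $\mathbf Xz_t$ and the matrix $\mathbf X'=\mathbf X(\mathbf I-\mathbf Q_t)$ are independent. With $y=\mathbf Xz_t/\|\mathbf Xz_t\|$, we have
$$
c_t=\|\mathbf Xz_t\|,\qquad(\mathbf I-\mathbf Q_t)h_t=\mathbf X'^\top y,\qquad\mathbf A_t=\mathbf X'^\top(\mathbf I-yy^\top)\mathbf X'.
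$$
Given $\mathbf Xz_t$, the last two objects are independent. The first is standard Gaussian in $U_t^\perp$, and the second has law $\mathcal W(U_t^\perp,m-t)$. Neither law depends on $\mathbf Xz_t$. Adding $\mathbf Q_t\xi_t$ makes $g_t$ standard Gaussian in $\mathbb R^d$. The joint law of $(c_t,g_t)$ is thus a product law that does not depend on $\mathcal F_{t-1}$. ∎

**Error and residual.** Define
$$
\Delta_t=x^{\star\top}\mathbf A_tx^\star,\qquad r_t=\mathbf A_tx^\star\in U_t^\perp .
$$
The sequence $\Delta_t$ is nonincreasing, and $\Delta_0=2(f(0)-f^\star)$. Since $\mathbf L\succeq\mathbf A_{KM}$ and $\hat x\in U_{KM}$,
$$
2(f(\hat x)-f^\star)\ge(\hat x-x^\star)^\top\mathbf A_{KM}(\hat x-x^\star)=\Delta_{KM}. \tag{7}
$$
The residual $r_t$ is $\mathcal F_t$-measurable, because $r_0=b$ and $r_t=r_{t-1}-h_t\langle z_t,r_{t-1}\rangle/c_t$.

**Lemma 4.** *Fix $t\le KM$. Except with probability $e^{-d/\sqrt\kappa}+(2/e)^d$, we have*
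$$
\|r_t\|^2\le\frac{20d}{\sqrt\kappa}\,\Delta_t \tag{8}
$$
*and, for every $w$ with at most $\theta d$ nonzero coordinates,*
$$
\langle r_t,w\rangle^2\le\frac{\|r_t\|^2}{\rho d}\;w^\top\mathbf A_tw. \tag{9}
$$

*Proof.* Condition on $\mathcal F_t$, and assume $r_t\neq0$, since otherwise both claims are trivial. Cauchy–Schwarz gives
$$
\Delta_t=\sup_{0\ne w\in U_t^\perp}\frac{\langle r_t,w\rangle^2}{w^\top\mathbf A_tw},
$$
with the supremum attained at $w=(\mathbf I-\mathbf Q_t)x^\star$. By Lemmas 2 and 3, $\|r_t\|^2/\Delta_t\sim\chi^2_\nu$. By (3), inequality (8) fails with probability at most $e^{-\nu/8}\le e^{-d/\sqrt\kappa}$.

For (9), fix $N\subseteq[d]$ with $|N|\le\theta d$. Let $E'$ be the image under $\mathbf I-\mathbf Q_t$ of the vectors supported on $N$. Both sides of (9) are unchanged when $w$ is replaced by $(\mathbf I-\mathbf Q_t)w$. It therefore suffices to treat $w\in E'$, and we may assume $E'\ne\{0\}$.

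By Lemma 2, the failure probability on $E'$ is at most $\Pr(\chi_k^2<\rho d)$, where
$$
k=m-t-\dim E'+1\ge3\eta d/4
$$
by (5). By (3) and the choice of $\rho$, this probability is at most $(e^{-3/\eta})^{3\eta d/8}\le e^{-d}$. There are at most $2^d$ sets $N$. ∎

### B.2 Progress in one stage: proof of Theorem 1

Consider the stage with queries $t=\tau+1,\dots,\tau+M$. Define
$$
\mathbf R=[h_{\tau+1},\dots,h_{\tau+M}],\qquad\mathbf G=[g_{\tau+1},\dots,g_{\tau+M}],\qquad v=\mathbf R^\top x^\star,\qquad\alpha_t=\mathbf R^\top x_t.
$$
Since $\mathbf A_\tau=\mathbf R\mathbf R^\top+\mathbf A_{\tau+M}$,
$$
\Delta_\tau-\Delta_{\tau+M}=\|v\|^2,\qquad r_{\tau+M}=r_\tau-\mathbf Rv. \tag{10}
$$
For $w\in U_{\tau+M}$, the same identity gives
$$
w^\top\mathbf A_\tau w=\|\mathbf R^\top w\|^2,\qquad\langle r_\tau,w\rangle=\langle v,\mathbf R^\top w\rangle. \tag{11}
$$
For each row $j\in[d]$, with $t$ ranging over this stage, put
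$$
N_j=\bigcup_{t:\,j\in I_t}\operatorname{supp}(x_t),\qquad Y_j=\operatorname{span}\{\alpha_t:\ j\in I_t\}\subseteq\mathbb R^M.
$$
We bound $\sum_j\operatorname{dist}(v,Y_j)^2$ from below and from above.

**Lemma 5.** *If (9) holds at time $\tau$, then*
$$
\sum_{j=1}^d\operatorname{dist}(v,Y_j)^2\ge\eta d\Big(\|v\|^2-\frac{\|r_\tau\|^2}{\rho d}\Big).
$$

*Proof.* The stage touches $\sum_j|N_j|\le\theta^2d^2$ entries. Hence at least $\eta d$ rows satisfy $|N_j|\le\theta d$. Fix such a row.

Every element of $Y_j$ has the form $\mathbf R^\top w$, where $w\in U_{\tau+M}$ is supported on $N_j$. By (9) and (11),
$$
\langle v,\mathbf R^\top w\rangle^2\le\frac{\|r_\tau\|^2}{\rho d}\|\mathbf R^\top w\|^2 .
$$
Therefore $\|\Pi_{Y_j}v\|^2\le\|r_\tau\|^2/(\rho d)$. Summing over these rows proves the claim when its right side is positive. Otherwise the claim is trivial. ∎

Since (9) holds for all supports simultaneously, the adaptive choice of $N_j$ causes no difficulty.

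**Lemma 6.** *Except with probability $e^{-\eta d/128}$,*
$$
\sum_{j=1}^d\operatorname{dist}(v,Y_j)^2\le2\|r_{\tau+M}\|^2+\frac{\eta d}4\|v\|^2 .
$$

*Proof.* Condition on $\mathcal F_\tau$ and on $c_{\tau+1},\dots,c_{\tau+M}$. By Lemma 3, $\mathbf G$ is a standard Gaussian $d\times M$ matrix.

*Step 1: simulation by linear measurements.* We describe an observer who reproduces the stage from linear measurements of $\mathbf G$. At time $t$ the observer knows the earlier answers, and hence knows $I_t$, $x_t$ and $\mathbf Q_t$.

The observer first measures $\mathbf Q_t\mathbf G$. For $\tau<u\le t$, this determines
$$
h_u-g_u=c_uz_u-\mathbf Q_ug_u
\qquad\text{and}\qquad
\langle h_u,x_t\rangle=\langle h_u-g_u,x_t\rangle+\langle\mathbf Q_tg_u,x_t\rangle .
$$
For $u>t$ we have $\langle h_u,x_t\rangle=0$. Thus $\alpha_t$ and $(\mathbf R-\mathbf G)\alpha_t$ are now known.

The observer next measures $(\mathbf G\alpha_t)_j$ for all $j\in I_t$. This determines the answer $\mathbf P_{I_t}\mathbf Lx_t$, because (6) gives
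$$
\mathbf Lx_t=\sum_{u\le\tau}\langle h_u,x_t\rangle h_u+(\mathbf R-\mathbf G)\alpha_t+\mathbf G\alpha_t .
$$

Let $\mathcal T$ be the observer's information at the end of the stage. In the Frobenius inner product, the measured functionals span $V=V_1+V_2$, where

- $V_1$ consists of the matrices whose $j$-th row lies in $Y_j$ for every $j$;
- $V_2$ consists of the matrices whose columns lie in $U_{\tau+M}$, so $\dim V_2\le KM^2$.

By Lemma 1, given $\mathcal T$, the matrix $\mathbf G$ is Gaussian with covariance $\Pi_{V^\perp}$.

*Step 2: the observer knows $v$.* Let $\mathbf Z=[z_{\tau+1},\dots,z_{\tau+M}]$. By (11), $\mathbf Z^\top r_\tau=(\mathbf Z^\top\mathbf R)v$. The observer knows $\mathbf Z^\top\mathbf G$ and $\mathbf R-\mathbf G$, and therefore knows $\mathbf Z^\top\mathbf R$. This matrix is triangular with positive diagonal entries $c_t$, so $\mathcal T$ determines $v$.

By (10), $r_{\tau+M}$ equals a $\mathcal T$-measurable vector minus $\mathbf Gv$. Given $\mathcal T$, it is therefore Gaussian, and its covariance $\mathbf\Sigma$ satisfies
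$$
y^\top\mathbf\Sigma y=\|\Pi_{V^\perp}(yv^\top)\|_F^2\le\|y\|^2\|v\|^2\qquad\text{for all }y\in\mathbb R^d.
$$

*Step 3: the remaining variance.* The operator $\Pi_V-\Pi_{V_1}$ is an orthogonal projection of rank at most $KM^2$. The matrices $e_jv^\top$ are mutually orthogonal and have norm $\|v\|$. The distance from $e_jv^\top$ to $V_1$ equals $\operatorname{dist}(v,Y_j)$. Bessel's inequality and (5) give
$$
\operatorname{tr}\mathbf\Sigma=\sum_j\operatorname{dist}(v,Y_j)^2-\sum_j\big\|(\Pi_V-\Pi_{V_1})(e_jv^\top)\big\|_F^2\ \ge\ \sum_j\operatorname{dist}(v,Y_j)^2-\frac{\eta d}8\|v\|^2 .
$$

Apply (4) conditionally on $\mathcal T$, with $\sigma=\|v\|$ and $u=\sqrt{\eta d}/8\ge1$. Except with probability $e^{-\eta d/128}$,
$$
\sqrt{\operatorname{tr}\mathbf\Sigma}\le\|r_{\tau+M}\|+\frac{\sqrt{\eta d}}4\|v\|,
\qquad\text{so}\qquad
\operatorname{tr}\mathbf\Sigma\le2\|r_{\tau+M}\|^2+\frac{\eta d}8\|v\|^2 .
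$$
The two bounds on the trace prove the lemma. ∎

**Proof of Theorem 1.** Take a union bound over the spectral event, Lemma 4 at times $0,M,\dots,KM$, and Lemma 6 for all stages. The total failure probability is at most
$$
2e^{-d/(2\kappa)}+(K+1)\Big(e^{-d/\sqrt\kappa}+(2/e)^d+e^{-\eta d/128}\Big).
$$
We have $K\le d$, $d\ge D\kappa$ and $d/\sqrt\kappa\ge\sqrt d$. The failure probability is thus at most $0.01$ when $D$ is large enough in terms of $\theta$.

On the remaining event, Lemmas 5 and 6 give, in every stage,
$$
\frac34\|v\|^2\le\frac{\|r_\tau\|^2}{\rho d}+\frac{2\|r_{\tau+M}\|^2}{\eta d}\le\frac{20}{\sqrt\kappa}\Big(\frac1\rho+\frac2\eta\Big)\Delta_\tau\le\frac{30}{\rho\sqrt\kappa}\Delta_\tau .
$$
The second inequality uses (8) and $\Delta_{\tau+M}\le\Delta_\tau$. The third uses $\rho\le\eta/4$. By (10) and $\kappa\ge C^2$,
$$
\Delta_{\tau+M}\ge\Big(1-\frac{C}{2\sqrt\kappa}\Big)\Delta_\tau\ge e^{-C/\sqrt\kappa}\Delta_\tau .
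$$
Multiply over the $K$ stages and apply (7). ∎

### B.3 Homogeneous case: proof of Theorem 2

**Lower bound.** Workers do not interact within a round, so their jobs can be executed one after another. Since $b$ is known, each oracle call on $S$ is simulated by one query that touches a subset of $S\times S$. Put
$$
J=\lfloor\theta^2s^2\rfloor,\qquad K=\Big\lfloor\frac{\sqrt\kappa\log(1/\varepsilon)}{2C}\Big\rfloor .
$$
Both numbers are at least $1$, so each is at least half of the expression inside its floor.

Any $J$ consecutive jobs form a $(\theta,JH)$-stage, and Assumption 1 implies the dimension condition of Theorem 1. Suppose that an algorithm uses at most $JK$ jobs. With probability at least $0.99$, problem (1) belongs to the class and the relative error is at least $\sqrt\varepsilon>\varepsilon$. For an algorithm meeting Definition 1, this event has probability at most $1/3$. Hence
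$$
nT_{\rm hom}>JK=\Omega\big(s^2\sqrt\kappa\log(1/\varepsilon)\big).
$$

**Upper bound.** By (2) and $n\le s^2$, one exact gradient takes $\lceil p(p+1)/(2n)\rceil=O(s^2/n)$ rounds. After $k$ gradients, accelerated gradient descent has relative error at most $2(1-1/\sqrt\kappa)^k$ (Nesterov, 2018). ∎

**Unequal capacities.** Group the jobs greedily into stages with $\sum|S|^2\le\theta^2d^2$. Any two consecutive stages have combined cost above $\theta^2d^2$. A budget of $K\theta^2d^2/2$ therefore gives at most $K$ stages, with $K$ as above. Theorem 1 applies whenever $d\ge D(\kappa+KM^2)$, where $M$ bounds the number of calls in a stage.

**No strong convexity.** For $N\ge s^2$ jobs, take $K=\lceil N/J\rceil$, $\kappa=C^2K^2$ and $d\ge D(\kappa+Ks^4H^2)$. With probability at least $0.99$, Theorem 1 gives
$$
f(\hat x)-f^\star\ge\frac{\|x^\star\|^2}{2e}\ge\frac{\lambda_{\max}(\mathbf L)\|x^\star\|^2}{2eC^2K^2}.
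$$
This is matched by (2) and the $O(\lambda_{\max}(\mathbf L)\|x^\star\|^2/(k+1)^2)$ rate of accelerated gradient descent.

**Remark 1.** For $s\ge100$, there are at most $(es)^q\le e^{0.06d}$ sets $S$ of size $q$. For each of them, the corresponding columns of $\mathbf B$ have smallest singular value at least $\sqrt m-\sqrt q-0.4\sqrt d\ge\sqrt d/2$, except with probability $e^{-0.08d}$. A union bound and $\sigma_{\max}(\mathbf B)\le3\sqrt d$ give condition number at most $36$.

### B.4 Heterogeneous case: proof of Theorem 3

**Lower bounds.** Draw $\mathbf L$ from (1) with a parameter $\kappa'\in[\kappa_0,\kappa]$ in place of $\kappa$. Set
$$
\mathbf L_1=n\mathbf L-(n-1)\mathbf I,\qquad\mathbf L_2=\dots=\mathbf L_n=\mathbf I,\qquad b_i=b.
$$
Then $\overline{\mathbf L}=\mathbf L$. On the event $\mathbf I\preceq\mathbf L\preceq\kappa'\mathbf I$, we also have $\mathbf I\preceq\mathbf L_i\preceq n\kappa'\mathbf I$ for all $i$.

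A call by worker 1 is simulated by one query to $\mathbf L$, and the other workers need no queries. So $T$ rounds contain only $T$ informative jobs. Appendix B.3 gives $T=\Omega(s^2\sqrt{\kappa'}\log(1/\varepsilon))$. Take $\kappa'=\kappa/n$ for $T_{\rm loc}$ and $\kappa'=\kappa$ for $T_{\rm avg}$.

**Upper bound for $T_{\rm avg}$.** All workers evaluate (2) in parallel. This gives $\nabla f(x)$ in $p(p+1)/2=O(s^2)$ rounds, and the server runs accelerated gradient descent.

**Upper bound for $T_{\rm loc}$.** Consider one iteration of Algorithm 2. We drop the superscript $k$, mark updated variables by $+$, and condition on the past. Since $p\ge3$, $n\le2\kappa$ and $n\le p^2$, we have $\gamma\le\pi\le1/3$ and $\kappa\gamma^2\le1/2$.

The error $\zeta=g-\nabla f(x)$ has mean zero. Independence of the blocks and $\mathbf L_i^2\preceq\kappa\mathbf L_i$ give
$$
\gamma^2\,\mathbb E\|\zeta\|^2\le\frac{\gamma^2p}{n^2}\sum_i\|\mathbf L_i(x-w)\|^2\le\frac\pi2\|x-w\|_{\overline{\mathbf L}}^2=\pi\big(f(w)-f(x)-\langle\nabla f(x),w-x\rangle\big). \tag{12}
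$$
Smoothness and Young's inequality give
$$
f(y^+)\le f(x)+\gamma\langle g,z^+-z\rangle+\gamma^2\|\zeta\|^2+\tfrac12\|z^+-z\|^2 .
$$
The point $z^+$ minimizes the $(1+\gamma)$-strongly convex function $u\mapsto\gamma\langle g,u\rangle+\frac\gamma2\|u-x\|^2+\frac12\|u-z\|^2$. Comparing it with $x^\star$ yields
$$
\gamma\langle g,z^+-x^\star\rangle+\tfrac12\|z^+-z\|^2+\tfrac{1+\gamma}2\|z^+-x^\star\|^2\le\tfrac\gamma2\|x-x^\star\|^2+\tfrac12\|z-x^\star\|^2 .
$$
Add the last two inequalities, take expectations, and substitute
$$
\gamma(x^\star-z)=\gamma(x^\star-x)+\pi(w-x)+(1-\gamma-\pi)(y-x).
$$
Bound the three resulting terms by strong convexity, (12) and convexity, respectively. With $\delta(\cdot)=f(\cdot)-f^\star$, we obtain
$$
\mathbb E\Big[\delta(y^+)+\tfrac{1+\gamma}2\|z^+-x^\star\|^2\Big]\le(1-\gamma-\pi)\delta(y)+\pi\delta(w)+\tfrac12\|z-x^\star\|^2 .
$$

Let $\lambda=1+\gamma/(2\pi)\le3/2$ and $\Psi=\delta(y)+\lambda\delta(w)+\frac{1+\gamma}2\|z-x^\star\|^2$. Since $\mathbb E\,\delta(w^+)=\pi\delta(y)+(1-\pi)\delta(w)$,
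$$
\mathbb E\,\Psi^+\le\Big(1-\frac\gamma2\Big)\delta(y)+\Big(\lambda-\frac\gamma2\Big)\delta(w)+\frac12\|z-x^\star\|^2\le\Big(1-\frac\gamma3\Big)\Psi .
$$
Initially $\Psi\le4\delta(0)$. After $k=\lceil(3/\gamma)\log(24/\varepsilon)\rceil$ iterations, Markov's inequality shows that $y^k$ is an $\varepsilon$-solution with probability at least $5/6$.

Computing all gradients at a new point $w$ takes at most $p^2$ rounds. The expected total number of rounds is therefore at most $p^2+k(p+\pi p^2)=p^2+2pk$. Stop the method if it exceeds six times this number, which happens with probability at most $1/6$. The resulting algorithm succeeds with probability at least $2/3$ and uses
$$
O(p^2+pk)=O\Big(s^2\sqrt{\kappa/n}\,\log\frac1\varepsilon\Big)
$$
rounds. ∎
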